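# Breakdown Points and Optimal Rates for Mixing Densities in Discrete Exponential Families with Misspecified Cells

Claude

*Autonomous unpublished manuscript*

A mixing density $g$ is to be estimated from $n$ iid counts. Their probabilities agree with a discrete exponential family mixture except at zero and on an unknown set containing at most $\rho x+b$ of the first $x$ positive integers, for every $x$. On these cells the probabilities are arbitrary. For families whose coefficients are positive and log-concave up to geometric factors, we find the minimax rate for the $m$th derivative of $g$ at an interior point, under a local Lipschitz condition of order $\alpha>m$. On a known bounded parameter interval, the rate of the correctly specified model is kept for all $\rho<1/2$. On the half-line, the rate is given by a truncated Carleman series depending on $\rho$. For Poisson mixtures on the half-line, the minimax root mean squared error has order $(\log n)^{-(\alpha-m)(1-4\rho)/(2-4\rho)}$ for $\rho<1/4$, has order $(\log\log n)^{-(\alpha-m)}$ for $\rho=1/4$, and stays away from zero for $\rho>1/4$. One estimator attains these rates without knowledge of $\rho$. We also determine which rates can be attained simultaneously for finitely many values of $(\alpha,\rho)$.

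*AMS subject classifications.* Primary 62G05; secondary 62G20, 62G35.

*Key words and phrases.* Mixing density, minimax rate, breakdown point, moment problem, Mellin transformation.

## 1. Introduction

Let

$$f(x;g)=\int_0^{\theta^*}C(\theta)q(x)\theta^x g(\theta)\,d\theta,\qquad x=0,1,2,\dots,\tag{1}$$

where $q$ and $\theta^*\le\infty$ are known and $1/C(\theta)=\sum_xq(x)\theta^x$ is finite for $\theta<\theta^*$. Zhang (1995) constructed kernel estimators of the mixing density $g$ and its derivatives. In the remark after his Theorem 1 he observed that, for finite $\theta^*$, they need the model to hold only on the even integers. Half of the cells may thus be wrong, provided we know which half. We ask how many cells may be wrong when their positions are unknown, and what this costs in the rate of convergence.

We assume that there are numbers $B\ge1$ and $1\le r_1\le r_2\le\cdots$ such that

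$$B^{-x-1}\le q(x)R_x\le B^{x+1}\quad\forall x\ge0,\qquad R_x=r_1\cdots r_x,\quad R_0=1.\tag{2}$$

Every positive log-concave sequence $q$ satisfies (2). The choice $r_x=x^\beta$ covers the negative binomial family ($\beta=0$), the Poisson family ($\beta=1$) and the Conway–Maxwell–Poisson families.

Fix $0<a<\theta^*$, $0<\delta<\min(a,\theta^*-a)$ and $M,M_0>0$. For $\alpha>0$ write $\alpha=\alpha'+\alpha''$, with $\alpha'$ an integer and $0<\alpha''\le1$. Zhang's class $\mathcal G_\alpha$ consists of the probability densities on $(0,\theta^*)$ with

$$|g^{(\alpha')}(\theta)-g^{(\alpha')}(a)|\le M|\theta-a|^{\alpha''}\ \text{ for }|\theta-a|\le\delta,\qquad\sum_{j=0}^{\alpha'}|g^{(j)}(a)|\le M_0.\tag{3}$$

For a set $S$ of positive integers, let $\#_xS$ be the number of its elements in $[1,x]$. Let $\mathcal P_{\alpha,S}$ be the set of pairs $(f,g)$ in which $g\in\mathcal G_\alpha$, $f$ is a probability mass function on the nonnegative integers, and $f(x)=f(x;g)$ for all positive $x\notin S$. For a fixed $b\ge0$ and for $\rho\ge0$, put

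$$\mathcal S_\rho=\{S:\#_xS\le\rho x+b\ \ \forall x\ge1\},\qquad\mathcal P_{\alpha,\rho}=\bigcup_{S\in\mathcal S_\rho}\mathcal P_{\alpha,S}.\tag{4}$$

This limits the number of wrong cells, but not the size of the errors or the proportion of observations affected. When $\rho=b=0$, normalization forces $f=f(\cdot\,;g)$, and we have the usual mixture model.

Let $0\le m<\alpha$ be an integer. For statistics $\tilde g_n$ based on $n$ iid observations from $f$, set

$$\mathcal R_n(\tilde g_n,\mathcal P)=\sup_{(f,g)\in\mathcal P}\{E_f|\tilde g_n-g^{(m)}(a)|^2\}^{1/2},\qquad\mathcal R_n(\mathcal P)=\inf_{\tilde g_n}\mathcal R_n(\tilde g_n,\mathcal P).$$

Define $c_n(d)=1$ for $d\le0$ and, for $0<d\le1$,

$$c_n(d)=\begin{cases}\max\{x:e^xR_x\le n\},&\theta^*<\infty,\\[1mm] \displaystyle\sum_{1\le x\le\log n}r_x^{-1/(2d)},&\theta^*=\infty.\end{cases}\tag{5}$$

Our main result is that, under (2),

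$$\mathcal R_n(\mathcal P_{\alpha,\rho})\asymp c_n(1-2\rho)^{-(\alpha-m)}\qquad\text{for every }\rho\ge0.\tag{6}$$

Section 2 gives the upper bound, with an estimator that does not depend on $\rho$, and Section 3 gives the lower bound. For $r_x=x^\beta$, the two rate results of Zhang (1995) behave quite differently under (4). His rates for $\theta^*<\infty$ survive any fraction $\rho<1/2$ of wrong cells. His rate $(\log n)^{-(1-\beta/2)(\alpha-m)}$ for $\theta^*=\infty$ and $0<\beta<2$ is optimal when $\rho=0$ and unattainable when $\rho>0$. In that case uniform consistency is possible exactly when $\rho\le(2-\beta)/4$. Section 4 shows that knowing the positions of the wrong cells replaces $2\rho$ by $\rho$. Section 5 treats adaptation to $\alpha$ and $\rho$ together, which can fail on the half-line.

For correctly specified models, Loh and Zhang (1996, 1997) studied weighted $L^p$ loss. Hengartner (1997) and Roueff and Rydén (2005) obtained optimal rates under integrated squared error, including the scale $\log n/\log\log n$ for Poisson mixtures on a bounded interval. Comte and Genon-Catalot (2015) treated Poisson mixtures on the half-line over Laguerre classes, Klaassen and Mnatsakanov (2020) allowed right censoring, and Lim and Han (2024) analyzed smoothed maximum likelihood. Sapatinas (1995) related identifiability to the Stieltjes moment problem. We know of no earlier rates for a model such as (4).

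The closest analytic work is that of Fuchs (1946). He proved that, for separated positive exponents $\lambda$, the functions $e^{-\theta}\theta^\lambda$ are complete in $L^2(0,\infty)$ if and only if $\int_1^\infty r^{-2}\exp(2\sum_{\lambda<r}1/\lambda)\,dr=\infty$. Malliavin (1955) and Horváth (2010) considered other weights. Fuchs's critical density $1/2$ explains the Poisson threshold $1/4$, once it is combined with the rule from coding theory that one error costs two erasures. What we add is a sharp quantitative form of this theory for finitely many noisy moments, uniform over the positions of the missing ones. We use Fuchs's infinite product and the method of Bang (1953), as presented by Nazarov, Sodin and Volberg (2004). The lower bound compares two densities differing by an oscillating term, as in Zhang (1995), but the term is constructed differently.

We write $s=\sigma+it$ for a complex variable and $h^*(t)=\int e^{ity}h(y)\,dy$. The notation $f(x;\cdot)$ is also used for signed functions. The letter $K$ denotes positive constants which may change from line to line. They depend on the fixed parameters, but not on $n$ or on the unknown density. The sample size is always taken sufficiently large.

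## 2. Minimum discrepancy estimators

Let $\hat f_n(x)$ be the relative frequency of the value $x$. For $g\in\mathcal G_\alpha$ define

$$S_n(g)=\{1\le x\le\log n:|\hat f_n(x)-f(x;g)|>n^{-1/3}\},\qquad\rho_n(g)=\min\{\rho\ge0:S_n(g)\in\mathcal S_\rho\}.\tag{7}$$

The function $\rho_n$ takes finitely many values, so it has a minimizer $\hat g_n$ over $\mathcal G_\alpha$. We estimate $g^{(m)}(a)$ by $\hat g_n^{(m)}(a)$. The analysis rests on a deterministic inequality.

**THEOREM 1.** *Suppose (2) holds, $0\le m<\alpha$ and $0<d\le1$. Let $g_1,g_2\in\mathcal G_\alpha$, and let $\Lambda$ be a set of positive integers such that*

$$|f(x;g_1)-f(x;g_2)|\le2n^{-1/3}\ \ \forall x\in\Lambda,\qquad\#_x\Lambda\ge dx-2b\ \ \text{for }1\le x\le\log n.\tag{8}$$

*Then $|g_1^{(m)}(a)-g_2^{(m)}(a)|\le Kc_n(d)^{-(\alpha-m)}$, where $K$ does not depend on $g_1$, $g_2$, $\Lambda$ or $n$.*

We need two lemmas, which are proved at the end of the section. The first is a uniform version of Fuchs's estimates. The second follows from Bang's argument.

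**LEMMA 1.** *Let $0<d\le1$ and $\#_x\Lambda\ge dx-2b$ for all integers $x\ge1$. There is a function $H$, analytic for $\sigma>-1$, whose zeros are simple and lie in $\Lambda$, such that*

$$K^{-\sigma}\le|H(s)|(1+|s|)^{-2d\sigma}\le K^\sigma$$

*whenever $\sigma\ge0$ and $|s-x|\ge1/2$ for all positive integers $x$. Here $K$ depends only on $d$ and $b$.*

**LEMMA 2.** *Let $1\le\mu_1\le\cdots\le\mu_J$ and $U_k=\mu_1\cdots\mu_k$, $U_0=1$. Suppose $u\in C^J(0,\infty)$ satisfies $|u^{(k)}|\le U_k$ and $u^{(k)}(0+)=0$ for $0\le k\le J$. If $p$ is a positive integer with $4p\le\sum_{k\le J}1/\mu_k$, then $|u(w)|\le(ew/p)^p$ for all $w>0$.*

**PROOF OF THEOREM 1.** Put $\gamma=2d$ and $\Delta=g_1-g_2$.

*Step 1. Normalize the moments.* If $\theta^*=\infty$, let $\vartheta=B$, $\bar r_x=r_x$ and $N=\lfloor(\log n)/12\rfloor$. If $\theta^*<\infty$, let $\vartheta=\theta^*$, $\bar r_x=1$ and $N=\lfloor\varepsilon_0c_n(d)\rfloor$, with $\varepsilon_0>0$ small. Set $\bar R_x=\bar r_1\cdots\bar r_x$ and

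$$\Phi(s)=\frac1{2B}\int_0^{\theta^*}\Big(\frac\theta\vartheta\Big)^sC(\theta)\Delta(\theta)\,d\theta=\Big(\frac a\vartheta\Big)^s\int e^{sy}\psi(y)\,dy,$$

where $\psi(y)=ae^yC(ae^y)\Delta(ae^y)/(2B)$ for $ae^y<\theta^*$, and $\psi(y)=0$ otherwise. We claim that

$$|\Phi(s)|\le\bar R_{\lceil\sigma\rceil}\quad(\sigma\ge0),\qquad|\Phi(x)|\le e^{-4N}\bar R_x\quad(x\in\Lambda,\ x\le N).\tag{9}$$

For $\theta^*=\infty$, the first bound follows from $\int\theta^xCg_i\,d\theta\le1/q(x)\le B^{x+1}R_x$ and Hölder's inequality. The second follows from $|\Phi(x)|\le n^{-1/3}R_x$.

For $\theta^*<\infty$, the first bound follows from $C\le1/q(0)\le B$. For the second, use $|\Phi(x)|\le n^{-1/3}(B/\theta^*)^xR_x$. Here $N\le\varepsilon_0\log n$, and $R_N\le n^{\varepsilon_0}$ because $R_x^{1/x}$ is nondecreasing. Thus (9) holds for small $\varepsilon_0$.

In both cases $\|\psi\|_1\le1$, and $\Phi$ is analytic for $\sigma>0$ and continuous for $\sigma\ge0$. The number $\kappa=\sum_{x=1}^N\bar r_x^{-1/\gamma}$ satisfies $c_n(d)/K\le\kappa\le N$, since the terms are nonincreasing. As $|\Delta^{(m)}(a)|\le2M_0$, we may assume that $\kappa$ exceeds any given constant. We drop the bars for the rest of the proof.

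*Step 2. Remove the noise.* Define

$$\Phi_1(s)=\sum_{x\in\Lambda,\ x\le N}\Phi(x)\,r_x^{s-x}\prod_{1\le j\le N,\ j\ne x}\frac{(s-j)(x+j)}{(s+j)(x-j)}.$$

For $\sigma\ge0$, the modulus of the product is at most

$$\prod_{j\ne x}\frac{x+j}{|x-j|}=\frac{(N+x)!}{2\,x!\,x!\,(N-x)!}\le\frac{3^{N+x}}2.$$

Also $R_xr_x^{\sigma-x}\le R_{\lceil\sigma\rceil}$, by the monotonicity of $r_x$. Hence (9) gives

$$|\Phi_1(s)|\le9^Ne^{-4N}R_{\lceil\sigma\rceil}\le e^{-N}R_{\lceil\sigma\rceil}.\tag{10}$$

The function $\Phi_0=\Phi-\Phi_1$ vanishes on $\Lambda\cap[1,N]$ and satisfies $|\Phi_0(s)|\le2R_{\lceil\sigma\rceil}$.

*Step 3. Bound $\Phi_0$ on a vertical line.* Add all integers greater than $N$ to $\Lambda$, take $H$ from Lemma 1, and put

$$\Psi(s)=\frac{\Phi_0(s)}{(1+s)^2H(s)}.$$

This function is analytic for $0<\sigma<N+1$, and

$$|\Psi(s)|\le K^{\sigma+1}R_{\lceil\sigma\rceil+1}(1+|s|)^{-\gamma\sigma-2},\qquad0\le\sigma\le N.\tag{11}$$

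Outside the discs $|s-x|<1/2$, this follows from Lemma 1. Inside such a disc it follows from the maximum principle, since $(1+|s|)^{\gamma\sigma+2}$ varies there by a factor of at most $K^x$.

By Cauchy's theorem, the function

$$u(w)=\frac1{2\pi}\int\Psi(\sigma+it)\,w^{\gamma(\sigma+it)}\,dt,\qquad w>0,$$

does not depend on $\sigma\in[0,N]$. Let $J$ be the largest integer less than $\gamma N$, and let $k\le J$. If $\gamma\sigma\ge k$, differentiating $k$ times multiplies the integrand by a factor of modulus at most $(2|s|/w)^k$, so (11) justifies the differentiation. The choices $\sigma=N$ and $\sigma=k/\gamma$ give, respectively,

$$u^{(k)}(0+)=0,\qquad|u^{(k)}(w)|\le K^{k+1}R_{\lceil k/\gamma\rceil+1}.$$

With $Q=\lceil1/\gamma\rceil+2$ we have

$$\log R_{\lceil k/\gamma\rceil+1}\le\int_0^{2+k/\gamma}\log r_{\lceil v\rceil}\,dv\le\log R_2+\frac1\gamma\sum_{j=1}^k\log r_{Qj}.$$

Lemma 2 therefore applies to $u/K_1$ with $\mu_j=K_1r_{Qj}^{1/\gamma}$, for a constant $K_1\ge1$. Since $Q(J+1)>N$, monotonicity gives $\sum_{j\le J}r_{Qj}^{-1/\gamma}\ge\kappa/Q-1$. Thus, for an integer $p$ with $\kappa/K\le p\le\kappa$,

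$$|u(w)|\le K_1\min\{1,(ew/p)^p\}.$$

Let $T$ be a point of $\mathbb Z+\frac12$ nearest to $\varepsilon p$, where the constant $0<\varepsilon<1/8$ will be chosen in Step 4. For large $\kappa$ we have $2\le\gamma T\le p/2$ and $1\le T\le N$. On the line $\sigma=T$, Fourier inversion gives

$$|\Psi(s)|=\Big|\gamma\int_0^\infty u(w)w^{-\gamma s-1}\,dw\Big|\le K(e/p)^{\gamma T}.$$

The upper bound in Lemma 1 now yields, with $K$ independent of $\varepsilon$,

$$|\Phi_0(s)|\le K^Tp^{-\gamma T}(1+|s|)^{\gamma T+2},\qquad\sigma=T.\tag{12}$$

*Step 4. Localize at $a$.* For real $v$ with $|v|\le T$, consider

$$W(v)=\int e^{ivy-Ty^2/2}\psi(y)\,dy=\frac1{\sqrt{2\pi T}}\int\Big(\frac\vartheta a\Big)^s\Phi(s)\exp\Big\{\frac{(s-iv)^2}{2T}\Big\}\,dt,\qquad s=it.$$

By (10), $\Phi_1$ contributes at most $e^{-N}$. For $\Phi_0$, move the line of integration to $\sigma=T$ and put $\xi=t-v$. The Gaussian factor then has modulus $\exp\{T/2-\xi^2/(2T)\}$, and

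$$(1+|s|)^{\gamma T+2}\le(3T+|\xi|)^{\gamma T+2}\le(3T)^{\gamma T+2}e^{2|\xi|}.$$

By (12), the contribution of $\Phi_0$ is at most $K^T(T/p)^{\gamma T}$. Fix $\varepsilon$ so small that this is at most $e^{-T}$. Then

$$|W(v)|\le2e^{-T}\quad\text{for }|v|\le T,\qquad T\ge c_n(d)/K.\tag{13}$$

*Step 5. Recover the derivatives.* Let $\varphi$ be a Schwartz function such that $\varphi^*$ vanishes outside $[-1,1]$ and equals $1$ near $0$. For $0\le j\le\alpha'$ put $\varphi_j(y)=T^{j+1}\varphi^{(j)}(Ty)$. Fourier inversion and (13) give

$$\int\varphi_j(y)e^{-Ty^2/2}\psi(y)\,dy=O(T^{j+1}e^{-T}).$$

Let $P$ be the Taylor polynomial of $\psi$ at $0$ of degree $\alpha'$. By (3), its coefficients are bounded and $|\psi(y)-P(y)|\le K|y|^\alpha$ on a fixed neighborhood of $0$. Outside this neighborhood we use $\|\psi\|_1\le1$ and the rapid decrease of $\varphi^{(j)}$. It follows that

$$\int\varphi_j(y)e^{-Ty^2/2}P(y)\,dy=O(T^{j-\alpha}).$$

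Replacing the exponential by the first $l>\alpha$ terms of its series changes the integral by $O(T^{j-l})$. Since $\int\varphi_jP_1=(-1)^jP_1^{(j)}(0)$ for every polynomial $P_1$, we obtain

$$(e^{-Ty^2/2}P)^{(j)}(0)=O(T^{j-\alpha}),\qquad0\le j\le\alpha'.$$

The $k$th derivative of $e^{Ty^2/2}$ at $0$ is $O(T^{k/2})$, so Leibniz's rule gives $\psi^{(j)}(0)=P^{(j)}(0)=O(T^{j-\alpha})$. Finally, $\Delta^{(m)}(a)$ is a fixed linear combination of $\psi(0),\dots,\psi^{(m)}(0)$. $\square$

**THEOREM 2.** *Suppose (2) holds and $0\le m<\alpha$. Then, for every $\rho\ge0$,*

$$\mathcal R_n(\hat g_n^{(m)}(a),\mathcal P_{\alpha,\rho})=O\big(c_n(1-2\rho)^{-(\alpha-m)}\big).$$

**REMARK.** The estimator uses $\mathcal G_\alpha$ and $b$, but not $\rho$. Theorems 1 and 2 need only the first inequality in (2), and they need only $\int g\le1$ in place of $\int g=1$. With $\mathcal G_\alpha$ enlarged in this way, Theorem 2 covers inflated mixtures $(1-\epsilon)f(\cdot\,;g)+\epsilon f_0$, where $f_0$ is carried by $S\cup\{0\}$ and $S\in\mathcal S_\rho$ is unknown. The quantity estimated is then $(1-\epsilon)g^{(m)}(a)$.

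**PROOF OF THEOREM 2.** The error never exceeds $2M_0$, so we may take $\rho<1/2$. By Hoeffding's inequality, the event

$$A_n=\{|\hat f_n(x)-f(x)|\le n^{-1/3}\ \text{ for }1\le x\le\log n\}\tag{14}$$

fails with probability at most $2(\log n)\exp(-2n^{1/3})$. This is negligible, since $c_n(d)\le\log n$.

Let $(f,g)\in\mathcal P_{\alpha,S}$ with $S\in\mathcal S_\rho$. On $A_n$ we have $S_n(g)\subset S$, and hence $\rho_n(\hat g_n)\le\rho_n(g)\le\rho$. The positive integers $x\le\log n$ outside $S\cup S_n(\hat g_n)$ therefore satisfy (8) for the pair $g,\hat g_n$, with $d=1-2\rho$. Theorem 1 completes the proof. $\square$

**PROOF OF LEMMA 1.** We first pass to a regular subset $\Lambda'$. Set $D_0=0$. Put $x$ in $\Lambda'$ if $x\in\Lambda$ and $D_{x-1}\le0$, and let

$$D_x=D_{x-1}+(I\{x\in\Lambda'\}-d)/x.$$

By induction $D_x\le1$. If $D_x\le0$, let $k$ be the smallest index with $D_k,\dots,D_x\le0$. Then $D_k\ge-1$, and $\Lambda'$ agrees with $\Lambda$ on $(k,x]$. The numbers $e_j=\#_j\Lambda-dj$ lie in $[-2b,j]$, so for $k<x$,

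$$D_x-D_k=\frac{e_x}x+\sum_{j=k+1}^{x-1}\frac{e_j}{j(j+1)}-\frac{e_k}{k+1}\ge-2b-1.$$

Thus $|D_x|\le2b+2$ for all $x$, and

$$\sum_{\lambda\in\Lambda',\ \lambda\le2|s|}\frac1\lambda=d\log(1+|s|)+O(1).\tag{15}$$

Take Fuchs's product $H(s)=\prod_{\lambda\in\Lambda'}e^{2s/\lambda}(\lambda-s)/(\lambda+s)$, which converges locally uniformly. For $\sigma\ge0$,

$$\ell_\lambda:=\log\Big|\frac{\lambda+s}{\lambda-s}\Big|=\operatorname{artanh}\frac{2\lambda\sigma}{\lambda^2+|s|^2}\ge0.\tag{16}$$

If $\lambda>2|s|$, the argument of artanh is at most $4/5$, and $|\ell_\lambda-2\sigma/\lambda|\le K\sigma|s|^2/\lambda^3$. These errors sum to $O(\sigma)$.

By (15), it remains to show that $\sum_{\lambda\le2|s|}\ell_\lambda=O(\sigma)$. If $|t|\ge\sigma$, the argument in (16) is at most $\sigma/|s|\le2^{-1/2}$. Then $\ell_\lambda\le2\sigma/|s|$, and the sum is at most $4\sigma$. If $|t|<\sigma$, then $|\lambda+s|\le5\sigma$, while the $j$th nearest positive integer to $s$ is at distance at least $\max\{1/2,(j-1)/2\}\ge j/4$. The sum is then at most $\sum_{j\ge1}\log^+(20\sigma/j)\le20\sigma$. $\square$

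**PROOF OF LEMMA 2.** Extend $u$ and its derivatives continuously to $0$, and let $w_l=e^{-1}\sum_{l<k\le J}1/\mu_k$. We show by downward induction on $l$ that

$$|u^{(j)}(w)|\le e^{j-l}U_j,\qquad0\le w\le w_l,\quad0\le j\le J.\tag{17}$$

This holds for $l=J$, as $w_J=0$. Suppose it holds for some $l\ge1$. For $j<l$, Taylor's formula with remainder bounded through $|u^{(l)}|\le U_l$ gives

$$|u^{(j)}(w_l+h)|\le\sum_{i=0}^{l-j}e^{j+i-l}U_{j+i}\frac{h^i}{i!}\le e^{j-l}U_j\exp(e\mu_lh).$$

Taking $0\le h\le1/(e\mu_l)$ proves (17) for $l-1$, the case $j\ge l$ being trivial.

Now let $l$ be the first index with $\sum_{k\le l}1/\mu_k\ge2p$. Then $w_l\ge(2p-1)/e\ge p/e$. Also $2p\le p+l/\mu_p$, so $l\ge p\mu_p$. By (17), $|u^{(p)}|\le(\mu_pe^{1-\mu_p})^p\le1$ on $[0,p/e]$. On this interval $|u(w)|\le w^p/p!\le(ew/p)^p$. For $w>p/e$ the assertion follows from $|u|\le1$. $\square$

## 3. Lower bounds and breakdown points

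Two densities with exceptional sets $S_1$ and $S_2$ can explain the same data as soon as their mixtures nearly agree outside $S_1\cup S_2$. We construct such densities for any sets whose complement has a regular counting function.

**THEOREM 3.** *Suppose (2) holds and $0\le m<\alpha=\min(\alpha_1,\alpha_2)$. Let $S_1$, $S_2$ and $\Lambda$ partition the positive integers, with $\#_x\Lambda=dx+O(1)$ for some $0\le d\le1$. Then, for some $\varepsilon>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde g_n}\ \sup_{(f,g)\in\mathcal P_{\alpha_1,S_1}\cup\mathcal P_{\alpha_2,S_2}}P_f\big\{|\tilde g_n-g^{(m)}(a)|\ge\varepsilon c_n(d)^{-(\alpha-m)}\big\}\ge\frac12.$$

The perturbation is supplied by the next lemma, whose proof closes the section.

**LEMMA 3.** *Under the conditions of Theorem 3, write $c_n=c_n(d)$. There are smooth real functions $\Delta_n$ on $(0,\theta^*)$ such that*

$$|\Delta_n(\theta)|\le K/(1+\theta^2),\tag{18}$$

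$$\sup_{|\theta-a|\le\delta}|\Delta_n^{(j)}(\theta)|=O(c_n^j)\ \text{ for each }j\ge0,\qquad\Delta_n^{(m)}(a)\ge c_n^m/K,\tag{19}$$

$$\sum_{x\in\Lambda}|f(x;\Delta_n)|=o(1/n).\tag{20}$$

**PROOF OF THEOREM 3.** By symmetry we may assume $\alpha_2=\alpha$.

*Step 1. Construct the mixing densities.* Let $g_0(\theta)=\varepsilon_0/(1+\theta^2)$ on $(0,\theta^*)$, and let $\bar g_n$ be the uniform density on $(0,n^{-2})$. Define

$$g_{1n}=g_0+p_{1n}\bar g_n,\qquad g_{2n}=g_0+\varepsilon_1c_n^{-\alpha}\Delta_n+p_{2n}\bar g_n,$$

with $p_{in}$ chosen to make the integrals equal to $1$. For $|\theta-a|\le\delta$, (19) gives

$$|\Delta_n^{(\alpha')}(\theta)-\Delta_n^{(\alpha')}(a)|\le Kc_n^{\alpha'}\min(1,c_n|\theta-a|)\le Kc_n^\alpha|\theta-a|^{\alpha''}.$$

The sequence $c_n$ is bounded away from zero. Choose first $\varepsilon_0$ and then $\varepsilon_1$ small. By (18) and (19), we then have $\varepsilon_1c_n^{-\alpha}|\Delta_n|\le g_0$, $3/4\le p_{in}\le1$ and $g_{in}\in\mathcal G_{\alpha_i}$. Moreover, for some $\varepsilon>0$,

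$$g_{2n}^{(m)}(a)-g_{1n}^{(m)}(a)\ge2\varepsilon c_n^{m-\alpha}.\tag{21}$$

*Step 2. Construct the sampling distributions.* For positive $x$ let

$$f_{1n}(x)=\begin{cases}f(x;g_{2n}),&x\in S_1,\\f(x;g_{1n}),&x\notin S_1,\end{cases}\qquad f_{2n}(x)=\begin{cases}f(x;g_{1n}),&x\in S_2,\\f(x;g_{2n}),&x\notin S_2.\end{cases}$$

Since $q(0)>0$, we have $\sum_{x\ge1}f(x;\bar g_n)=O(n^{-2})$. Each $f_{in}$ thus gives mass at most $1/2+o(1)$ to the positive integers. Assign the remaining mass to $0$. Then $(f_{in},g_{in})\in\mathcal P_{\alpha_i,S_i}$.

The two mass functions coincide on $S_1\cup S_2$. Hence, by (20),

$$\sum_{x\ge0}|f_{1n}(x)-f_{2n}(x)|\le2\sum_{x\in\Lambda}|f(x;g_{1n})-f(x;g_{2n})|=o(1/n).$$

The total variation distance between the two laws of the sample tends to zero. By (21), the events $\{|\tilde g_n-g_{in}^{(m)}(a)|<\varepsilon c_n^{m-\alpha}\}$, $i=1,2$, are disjoint. Their probabilities under the respective laws therefore sum to at most $1+o(1)$. $\square$

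**COROLLARY 1.** *If (2) holds and $0\le m<\alpha$, then (6) holds.*

**PROOF.** Given $0\le\rho_1,\rho_2\le1/2$, define $S_1$ and $S_2$ by

$$\#_xS_1=\lfloor\rho_1x\rfloor,\qquad\#_xS_2=\Big\lfloor\frac{\rho_2}{1-\rho_1}\big(x-1-\lfloor\rho_1x\rfloor\big)\Big\rfloor,\qquad x\ge1.\tag{22}$$

Both counting functions have increments $0$ or $1$, and the second does not increase when the first does. The sets are thus disjoint, and $\rho_ix-O(1)\le\#_xS_i\le\rho_ix$. Theorem 3 applies with $d=1-\rho_1-\rho_2$. Take $\rho_1=\rho_2=\min(\rho,1/2)$ and combine with Theorem 2. $\square$

Evaluating (5) gives the following rates.

**COROLLARY 2.** *Suppose (2) holds with $r_x=x^\beta$, $\beta\ge0$, and let $0\le m<\alpha$. If $\theta^*<\infty$, then*

$$\mathcal R_n(\mathcal P_{\alpha,\rho})\asymp\begin{cases}(\log n)^{-(\alpha-m)},&\rho<1/2,\ \beta=0,\\(\log n/\log\log n)^{-(\alpha-m)},&\rho<1/2,\ \beta>0,\\1,&\rho\ge1/2.\end{cases}$$

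*If $\theta^*=\infty$, which requires $\beta>0$, then*

$$\mathcal R_n(\mathcal P_{\alpha,\rho})\asymp\begin{cases}(\log n)^{-(\alpha-m)\{1-\beta/(2-4\rho)\}},&\rho<(2-\beta)/4,\\(\log\log n)^{-(\alpha-m)},&\rho=(2-\beta)/4,\\1,&\rho>(2-\beta)/4.\end{cases}$$

**REMARK.** These results do not carry over to the distribution function $G(a)=\int_0^ag$. For Poisson mixtures with $\theta^*=\infty$ and any $\rho>0$, its minimax root mean squared error over $\mathcal P_{\alpha,\rho}$ equals $1/2$ for every $n$. To see this, let $g_1$ and $g_2$ be uniform on $(0,1/\Theta)$ and $(\Theta,\Theta+1)$. The set $S=\{x:|x-\Theta|\le\Theta^{2/3}\}$ belongs to $\mathcal S_\rho$ for large $\Theta$. Leave $f(\cdot\,;g_1)$ unchanged, and move the mass of $f(\cdot\,;g_2)$ on $S$ to zero. Both laws tend to the point mass at zero as $\Theta\to\infty$, while $G_1(a)=1$ and $G_2(a)=0$.

**PROOF OF LEMMA 3.** If $d=0$, then $\Lambda$ is finite. On $C_c^\infty(0,\theta^*)$, the functional $\Delta\mapsto\Delta^{(m)}(a)$ is not a linear combination of the functionals $f(x;\Delta)$, $x\in\Lambda$. So some fixed $\Delta$ is annihilated by the latter and has $\Delta^{(m)}(a)=1$. From now on let $\gamma=2d>0$.

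*Step 1. Construct a function with the required zero moments.* Let $N$ be a positive integer and let $T\ge1$; both are chosen later. With $\lambda$ ranging over $\{x+1:x\in\Lambda,\ x\le N\}$, define

$$H_T(s)=e^{\tau s}\prod_\lambda\frac{\lambda-s}{\lambda+s},\qquad\tau=\sum_\lambda\frac{2\lambda}{\lambda^2+T^2}.$$

This choice of $\tau$ makes the phase of $H_T(it)$ stationary at $t=T$. An oscillation of frequency $T$ will therefore be almost undistorted by $H_T$.

Fix $0<w\le1$ with $\theta_0=ae^{2w}<\theta^*$. Let $\phi_0$ be a smooth probability density which is positive on $(-w,w)$ and zero elsewhere. Let $\phi=\phi_0*\nu$, where $\nu$ is a probability distribution on $[-w/2,w/2]$, also chosen later. Put

$$F(z)=\int e^{zy}\phi(y)\,dy,\qquad\Phi(s)=F(s-iT)\frac{H_T(s)}{H_T(iT)},$$

$$h(y)=\frac1{2\pi}\int\Phi(\sigma+it)e^{-(\sigma+it)y}\,dt.\tag{23}$$

For $\sigma\ge0$ we have $|H_T(s)|\le e^{\tau\sigma}$, and $F$ decreases rapidly in vertical strips. Thus (23) does not depend on $\sigma\ge0$, and $\int e^{sy}h(y)\,dy=\Phi(s)$ for $\sigma>0$. For a complex number $\omega$ of modulus $1$, set

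$$\Delta_n(\theta)=\operatorname{Re}\{\omega h(\log(\theta/a))\}/C(\theta).$$

When $\theta^*<\infty$, Step 3 will show that $h(y)=0$ for $y>2w$. In both cases, therefore,

$$f(x;\Delta_n)=q(x)a^{x+1}\operatorname{Re}\{\omega\Phi(x+1)\}=0,\qquad x\in\Lambda,\ x\le N.\tag{24}$$

*Step 2. Verify (19).* We have $H_T(it)=e^{i\chi(t)}$, where $\chi(t)=\tau t-2\sum_\lambda\arctan(t/\lambda)$. Here $\chi'(T)=0$ and, for $t>0$,

$$|\chi''(t)|\le\sum_{j\ge1}\frac2{j^2+t^2}\le\frac\pi t.$$

Treating $|v|\le T/2$ and $|v|>T/2$ separately gives $|e^{i\chi(T+v)-i\chi(T)}-1|\le8v^2/T$. By (23) with $\sigma=0$,

$$h(y)=e^{-iTy}h_0(y),\qquad h_0(y)=\frac1{2\pi}\int e^{i\chi(T+v)-i\chi(T)}\phi^*(v)e^{-ivy}\,dv.$$

Since $|\phi^*|\le|\phi_0^*|$, each derivative of $h_0$ is bounded and $h_0(0)=\phi(0)+O(1/T)$, uniformly in $N$, $T$ and $\nu$. Also $\phi(0)\ge\min_{|y|\le w/2}\phi_0(y)>0$.

It follows that the $j$th derivative of $h(\log(\theta/a))/C(\theta)$ is $O(T^j)$ on $[a-\delta,a+\delta]$. Its $m$th derivative at $a$ equals

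$$(-iT/a)^m\{\phi(0)/C(a)+O(1/T)\}.$$

Choose $\omega$ to rotate this number to the positive axis. Then (19) holds, provided that $T\asymp c_n$ and $T$ exceeds a sufficiently large constant. The choices below have both properties.

*Step 3. Verify (18) and (20) for finite $\theta^*$.* Let $\nu$ be the point mass at $0$. Take $N=L(c_n+1)$ and $T=LN$, with $L$ a large fixed integer. Then $\tau\le4/L^2\le w$, so

$$|\Phi(s)|\le Ke^{2w\sigma}(1+|s-iT|)^{-2}.$$

By (23), $|h(y)|\le Ke^{(2w-y)\sigma}$ for all $\sigma\ge0$. Thus $h$ is uniformly bounded and vanishes for $y>2w$. This proves (18) and gives $|f(x;\Delta_n)|\le Kq(x)\theta_0^x$.

Fix $\theta_1\in(\theta_0,\theta^*)$. By (2),

$$q(x)\theta_0^x\le\min\Big\{\frac{(\theta_0/\theta_1)^x}{C(\theta_1)},\ \frac{B(B\theta_0)^x}{R_x}\Big\}\le K(e^xR_x)^{-\epsilon}.$$

The last inequality comes from a geometric mean with a small fixed weight $\epsilon>0$ on the second term. Since $e^NR_N\ge(e^{c_n+1}R_{c_n+1})^L>n^L$, we get $\sum_{x>N}|f(x;\Delta_n)|\le Kn^{-L\epsilon}$. With (24), this proves (20) for $L>1/\epsilon$.

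*Step 4. Verify (18) and (20) for infinite $\theta^*$.* In this case (2) forces $r_x\to\infty$. Let $\tilde r_1=\tilde r_2=1$ and $\tilde r_k=r_{k-2}$ for $k\ge3$. For a large constant $L$, take

$$N=\lfloor\log n\rfloor,\qquad\kappa=\sum_{k=1}^N\tilde r_k^{-1/\gamma},\qquad T=L\kappa,\qquad a_k=\frac{w\,\tilde r_k^{-1/\gamma}}{4\kappa}.$$

Then $\kappa\ge1$ and $\kappa\asymp c_n$. As in the classical proof of the Denjoy–Carleman theorem [Hörmander (1983), Section 1.3], we use a convolution of uniform distributions. Let $\nu$ have two uniform factors on $[-a_k,a_k]$ for each $k\le N$. Writing $z=s-iT$ and using $\gamma\le2$, we obtain

$$|F(z)|\le\frac{Ke^{2\sigma}}{(1+|z|)^2}\prod_{k=1}^N\min\{1,(a_k|z|)^{-\gamma}\},\qquad\sigma\ge0.\tag{25}$$

Here and in (26) and (27), $K$ does not depend on $L$.

By (16) and $\operatorname{artanh}v\ge v$,

$$\log|H_T(s)|\le\sigma\sum_\lambda\Big(\frac{2\lambda}{\lambda^2+T^2}-\frac{2\lambda}{\lambda^2+|s|^2}\Big).$$

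The terms with $\lambda\le T$ are each at most $1/T$, and those with $\lambda>|s|$ are each at most $2|s|^2/\lambda^3$. Together they contribute at most a constant. The other terms are at most $2/\lambda$ and have $T<\lambda\le T+\zeta$, where $\zeta=\min(|z|,N)$. Partial summation with $\#_x\Lambda=dx+O(1)$ therefore gives

$$|H_T(s)|\le K^\sigma\max(1,\zeta/T)^{\gamma\sigma}.\tag{26}$$

Let $\sigma=j$ be a nonnegative integer, and put $\eta=\{4/(wL)\}^\gamma$. If $\zeta>T$, then (26) contains $j$ factors $(\zeta/T)^\gamma$. For $k\le N$, combine the $k$th of them with the $k$th factor in (25); the result is at most $(Ta_k)^{-\gamma}=\eta\tilde r_k$. For $k>N$, the inequality $\kappa\ge N\tilde r_N^{-1/\gamma}$ gives $(\zeta/T)^\gamma\le(N/T)^\gamma\le\eta\tilde r_k$. Hence, by (23),

$$e^{jy}|h(y)|\le K^{j+1}\max(1,\eta^j\tilde r_1\cdots\tilde r_j)\le K_L(K\eta)^j\tilde r_1\cdots\tilde r_j.\tag{27}$$

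The constant $K_L$ is finite because $\tilde r_k\to\infty$, and it does not depend on $n$.

Apply (27) with $j=x$ and with $j=x+2$. In both cases $\tilde r_1\cdots\tilde r_j\le R_x$. Fix $L$ so large that $KBa\eta\le1/4$. Then (2) yields, for a constant $K'$,

$$(1+\theta^2)\,q(x)\theta^x\,|h(\log(\theta/a))|\le K'4^{-x},\qquad x\ge0,\ \theta>0.$$

Summing over $x$ proves (18). Integrating over $\theta$ gives $|f(x;\Delta_n)|\le2K'4^{-x}$. With (24) and $4^{-N}=o(1/n)$, this proves (20). $\square$

## 4. The case of a known exceptional set

If $S$ is known, the competing densities must share it, and only a fraction $\rho$ of the cells is lost.

**THEOREM 4.** *Suppose (2) holds, $0\le m<\alpha$ and $\#_xS=\rho x+O(1)$, with $0\le\rho<1$. Then*

$$\mathcal R_n(\mathcal P_{\alpha,S})\asymp c_n(1-\rho)^{-(\alpha-m)}.$$

**REMARK.** Zhang (1995, Section 4) noted that his bounds for Poisson mixtures on the half-line become useful only after a square-root reparametrization, which brings in the odd cells. Theorem 4 measures the value of those cells. If only the positive even cells are trusted, the optimal rate is $(\log\log n)^{-(\alpha-m)}$, compared with $(\log n)^{-(\alpha-m)/2}$ for all cells. If only the positive multiples of three are trusted, no estimator is uniformly consistent.

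**PROOF OF THEOREM 4.** For the upper bound, choose any member of $\mathcal G_\alpha$ whose set (7) is contained in $S$, and report its $m$th derivative at $a$. Report $0$ if there is none. On the event (14), the true density is eligible. The positive integers $x\le\log n$ outside $S$ then satisfy (8) for the true and chosen densities, with $d=1-\rho$ and a sufficiently large $b$. Theorem 1 applies.

For the lower bound, use Theorem 3 with $S_1=S$ and $S_2=\emptyset$, noting that $\mathcal P_{\alpha,\emptyset}\subset\mathcal P_{\alpha,S}$. $\square$

## 5. Adapting to smoothness and misspecification

By Theorem 2, ignorance of $\rho$ has no cost in rate when $\alpha$ is known. We now allow both to be unknown within a finite collection of values.

**THEOREM 5.** *Suppose (2) holds. For $1\le i\le l$, let $\alpha_i>m$ and $0\le\rho_i<1/2$, and let $\varepsilon_{in}$ be positive sequences. There are estimators $\tilde g_n$ with $\mathcal R_n(\tilde g_n,\mathcal P_{\alpha_i,\rho_i})=O(\varepsilon_{in})$ for all $i$ if and only if*

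$$c_n(1-\rho_i-\rho_j)^{\,m-\min(\alpha_i,\alpha_j)}=O\big(\max(\varepsilon_{in},\varepsilon_{jn})\big)\qquad\text{for all }i,j.\tag{28}$$

**REMARK.** The left side of (28) plays the role of the between-class modulus of Cai and Low (2005). For directly observed data with a contaminated proportion of observations, Liu and Gao (2019) found a related obstacle to joint adaptation.

**PROOF OF THEOREM 5.** Necessity follows from Theorem 3 with the sets (22).

For sufficiency, call $i$ feasible if some member of $\mathcal G_{\alpha_i}$ has $\rho_n\le\rho_i$. Select a feasible $i$ with the smallest $\varepsilon_{in}$, and report the $m$th derivative at $a$ of such a member. Report $0$ if no index is feasible.

Let $(f,g)\in\mathcal P_{\alpha_j,\rho_j}$. On the event (14), the index $j$ is feasible, so the selected index has $\varepsilon_{in}\le\varepsilon_{jn}$. By Taylor's formula, the true and selected densities both satisfy (3) with order $\min(\alpha_i,\alpha_j)$ and a larger fixed $M$. They satisfy (8) with $d=1-\rho_i-\rho_j$, as in the proof of Theorem 2. Theorem 1 and (28) bound the error by $K\varepsilon_{jn}$. The complement of (14) is negligible, because (28) with $i=j$ gives $\varepsilon_{jn}\ge(\log n)^{m-\alpha_j}/K$. $\square$

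**COROLLARY 3.** *Under the conditions of Theorem 5, if $\theta^*<\infty$, the minimax rates of all $l$ classes are attained by one estimator. For the Poisson family with $\theta^*=\infty$, let $m<\alpha_1<\alpha_2$ and $0<\rho<1/4$. One estimator attains the minimax rates over both $\mathcal P_{\alpha_1,0}$ and $\mathcal P_{\alpha_2,\rho}$ if and only if*

$$\frac{\alpha_2-m}{\alpha_1-m}\le\frac{(1-2\rho)^2}{(1-\rho)(1-4\rho)}.$$

**PROOF.** For finite $\theta^*$, $c_n(d)$ does not depend on $d>0$, so the minimax rates satisfy (28). In the Poisson case, the two minimax rates and the left side of (28) for $i\ne j$ have the orders of powers of $1/\log n$, with respective exponents

$$\frac{\alpha_1-m}2,\qquad(\alpha_2-m)\frac{1-4\rho}{2-4\rho},\qquad(\alpha_1-m)\frac{1-2\rho}{2-2\rho}.$$

The third is smaller than the first. Hence (28) holds exactly when the third is at least the second. $\square$

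## References

BANG, T. (1953). The theory of metric spaces applied to infinitely differentiable functions. *Math. Scand.* **1** 137–152.

CAI, T. T. and LOW, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

COMTE, F. and GENON-CATALOT, V. (2015). Adaptive Laguerre density estimation for mixed Poisson models. *Electron. J. Stat.* **9** 1113–1149.

FUCHS, W. H. J. (1946). On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* **42** 91–105.

HENGARTNER, N. W. (1997). Adaptive demixing in Poisson mixture models. *Ann. Statist.* **25** 917–928.

HÖRMANDER, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin.

HORVÁTH, Á. P. (2010). Müntz-type theorems on the half-line with weights. arXiv:1009.5777.

KLAASSEN, C. A. J. and MNATSAKANOV, R. M. (2020). Optimal rate estimation of the mixing distribution in Poisson mixture models via Laplace inversion. *Trans. A. Razmadze Math. Inst.* **174** 175–188.

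LIM, K. and HAN, F. (2024). Smoothed NPMLEs in nonparametric Poisson mixtures and beyond. arXiv:2406.08808.

LIU, H. and GAO, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.* **13** 3613–3653.

LOH, W.-L. and ZHANG, C.-H. (1996). Global properties of kernel estimators for mixing densities in discrete exponential family models. *Statist. Sinica* **6** 561–578.

LOH, W.-L. and ZHANG, C.-H. (1997). Estimating mixing densities in exponential family models for discrete variables. *Scand. J. Statist.* **24** 15–32.

MALLIAVIN, P. (1955). Sur quelques procédés d'extrapolation. *Acta Math.* **93** 179–255.

NAZAROV, F., SODIN, M. and VOLBERG, A. (2004). Lower bounds for quasianalytic functions, I. How to control smooth functions? *Math. Scand.* **95** 59–79.

ROUEFF, F. and RYDÉN, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* **33** 2066–2108.

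SAPATINAS, T. (1995). Identifiability of mixtures of power-series distributions and related characterizations. *Ann. Inst. Statist. Math.* **47** 447–459.

ZHANG, C.-H. (1995). On estimating mixing densities in discrete exponential family models. *Ann. Statist.* **23** 929–945.
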